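\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Policy Gradient Theorem for\\
Reinforcement Learning with General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning (RL) with general utilities, an agent optimizes a
differentiable function of its occupancy measure. Kumar, Wang, Levy and Mannor
showed that the classical policy gradient formula holds in this setting, with
the gradient of the utility as the reward. We give a short, self-contained proof
of their theorem. We place states and state-action pairs in a single graph, so
that each action probability is one entry of a matrix $M$ and appears nowhere
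else. The theorem is then the formula for the derivative of $(I-M)^{-1}$,
multiplied by a vector on each side. The proof uses no Bellman equation, flow
equation or state-value function, and it differentiates no infinite series.
\end{abstract}

\section{Introduction}
In Reinforcement Learning (RL), an agent and its environment take turns: the
agent picks an action, and the environment picks the next state
\cite{SuttonBarto}. The usual objective, expected discounted reward, is linear
in the occupancy measure of the policy, and this case is called Linear RL. Its
gradient is given by the policy gradient theorem of Sutton et al.\
\cite{Sutton}.

Tasks such as imitation and pure exploration lead to non-linear functions of the
occupancy measure \cite{Zhang20}. Kumar et al.\ \cite[Theorem~1]{Kumar} proved a
policy gradient theorem for these general utilities. Their proof expands the
occupancy measure over trajectories, differentiates term by term, and regroups
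the resulting sums. One can also reduce to Linear RL by the chain rule
\cite{Zhang21,Barakat}, but this leaves all the work to the linear theorem.

Shorter proofs of the linear theorem work with the Markov chain on states or
with the one on state-action pairs. In both chains the policy enters the
objective twice. Differentiation therefore produces two terms, and a Bellman or
flow equation is needed to merge them. We keep the turns of the agent and of the
environment as separate steps. The policy then enters once, and the single term
produced by differentiation is already the desired formula. The complete proof
is in Section~\ref{sec:pg} and relies on no earlier result about RL.
Section~\ref{sec:discussion} compares it with the known proofs and credits its
ingredients.

\section{Background and Notations}

\textit{Notations} \quad We write $\langle\cdot,\cdot\rangle$ for the dot
product. Matrices carry the submultiplicative norm
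$\|M\|=\sup_x\sum_y|M(x,y)|$. A map $F$ is differentiable at a point $x$ of its
domain if, for some bounded linear map $\dd F$,
\[
F(x')=F(x)+\dd F(x'-x)+o(\|x'-x\|)\qquad\text{as $x'\to x$ within the domain.}
\]
The chain rule follows by substituting one such expansion into another. The
domain need not be open. If $\dd F$ is not unique, a formula for it asserts that
its right side is a valid choice.

Consider a Markov Decision Process (MDP) with finite state space $\St$, finite
action space $\Ac$, transition kernel $P$, initial distribution $q$ and discount
factor $\gamma\in[0,1)$. (The appendix covers countable spaces.) A stationary
policy $\pi$ generates a trajectory by $s_0\sim q$, $a_n\sim\pi(\cdot|s_n)$ and
$s_{n+1}\sim P(\cdot|s_n,a_n)$. As in \cite{Kumar}, its occupancy measure, and
its Q-value for a reward vector $R\in\mathbb{R}^{\St\times\Ac}$, are
\begin{align}
\mu^\pi(s,a)&:=\sum_{n\ge0}\gamma^n\Pr(s_n=s,\,a_n=a),
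\qquad \mu^\pi(s):=\sum_a\mu^\pi(s,a),\label{eq:mu}\\
Q^\pi_R(s,a)&:=\sum_{n\ge0}\gamma^n\,
\mathbb{E}[R(s_n,a_n)\mid s_0=s,\,a_0=a].\label{eq:Q}
\end{align}
Let $\mathcal{K}\subset\mathbb{R}^{\St\times\Ac}$ consist of the occupancy
measures of stationary policies. The objective is $f(\mu^\pi)$ for a utility
$f:\mathcal{K}\to\mathbb{R}$, which need not be convex. The policy
$\pi=\pi_\theta$ depends on a parameter $\theta\in\Theta\subset\mathbb{R}^m$.

\section{Policy Gradient for General Utilities}\label{sec:pg}

Read a trajectory as a walk
\[
s_0\to(s_0,a_0)\to s_1\to(s_1,a_1)\to\cdots
\]
on the disjoint union $\mathcal{X}:=\St\sqcup(\St\times\Ac)$. Define the
$\mathcal{X}\times\mathcal{X}$ matrix $M$ by
\begin{equation}\label{eq:M}
M\big(s,(s,a)\big):=\pi(a|s),\qquad
M\big((s,a),s'\big):=\gamma P(s'|s,a),
\end{equation}
with all other entries zero. This is the transition matrix of the walk, with a
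factor $\gamma$ on every second step. Hence $\|M\|=1$ and $\|M^2\|=\gamma$, so
\begin{equation}\label{eq:G}
G:=\sum_{k\ge0}M^k=(I-M)^{-1}
\qquad\text{satisfies}\qquad \|G\|\le\frac{2}{1-\gamma}
\quad\text{for every policy.}
\end{equation}
Extend $q$ by zero to a row vector on $\mathcal{X}$, and $R$ by zero to a column
vector on $\mathcal{X}$. The definitions \eqref{eq:mu} and \eqref{eq:Q} become
\begin{equation}\label{eq:dictionary}
\mu^\pi(s)=(qG)(s),\qquad
\mu^\pi(s,a)=(qG)(s,a),\qquad
Q^\pi_R(s,a)=(GR)(s,a).
\end{equation}
Indeed, the $n$-th terms of the three defining series are $(qM^{2n})(s)$,
$(qM^{2n+1})(s,a)$ and $(M^{2n}R)(s,a)$. In each case the powers of the other
parity contribute zero, since the walk alternates between states and pairs.

The only analytic fact we need is the classical derivative of a matrix inverse.
We include its proof.

\begin{lemma}\label{lem:inverse}
If the policy is differentiable at $\theta$, then so is $G$, and
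$\dd G=G\,(\dd M)\,G$.
\end{lemma}
\begin{proof}
By \eqref{eq:M}, $M$ is differentiable at $\theta$. With primes denoting values
at $\theta'$,
\[
G'-G=G\big[(I-M)-(I-M')\big]G'=G(M'-M)G'.
\]
By \eqref{eq:G} this is $O(\|\theta'-\theta\|)$. So replacing the last factor
$G'$ by $G$ makes an error of $O(\|\theta'-\theta\|^2)$.
\end{proof}

\begin{theorem}[Policy Gradient Theorem for general utilities
\cite{Kumar}]\label{thm:pg}
Let the policy be differentiable at $\theta$, and let $f$ be differentiable at
$\mu^\pi$ with gradient $R_\pi$. Then $f(\mu^\pi)$ is differentiable at
$\theta$, and
\[
\nabla_\theta f
=\sum_{s,a}\mu^\pi(s)\,Q^\pi_{R_\pi}(s,a)\,\nabla_\theta\pi(a|s).
\]
\end{theorem}
\begin{proof}
The chain rule, \eqref{eq:dictionary} and Lemma~\ref{lem:inverse} give
\[
\dd\big[f(\mu^\pi)\big]
=q\,(\dd G)\,R_\pi
=(qG)\,(\dd M)\,(GR_\pi)
=\sum_{s,a}\mu^\pi(s)\;\dd\pi(a|s)\;Q^\pi_{R_\pi}(s,a),
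\]
because $\dd M$ equals $\dd\pi(a|s)$ at position $(s,(s,a))$ and vanishes
elsewhere.
\end{proof}

Differentiability is required only at the point in question, and $f$ need only
be defined on $\mathcal{K}$. Actions of probability zero and unreachable states
are allowed. The choice $f=\langle\cdot,R\rangle$ gives the discounted theorem
of \cite{Sutton}. The choice $f(\mu)=\mu(s,a)$ gives the gradient of the
occupancy measure \cite[Eqn.~(6)]{Kumar}, on which the original proof rests.

\section{Policy Gradient with Approximations}
The second theorem of \cite{Kumar} follows by the argument of \cite{Sutton}. Let
$g_w:\St\times\Ac\to\mathbb{R}$ be an approximation of $Q^\pi_{R_\pi}$ that is
differentiable in its parameter $w$. The conditions of compatibility and of a
stationary fit are
\begin{gather}
\pi(a|s)\,\nabla_w g_w(s,a)=\nabla_\theta\pi(a|s)
\quad\text{for all }s,a,\label{eq:compatible}\\
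\sum_{s,a}\mu^\pi(s)\,\pi(a|s)\big[Q^\pi_{R_\pi}(s,a)-g_w(s,a)\big]
\nabla_w g_w(s,a)=0.\label{eq:fit}
\end{gather}

\begin{theorem}[Policy Gradient with Function Approximation \cite{Kumar}]
Under the hypotheses of Theorem~\ref{thm:pg}, conditions \eqref{eq:compatible}
and \eqref{eq:fit} imply
\[
\nabla_\theta f=\sum_{s,a}\mu^\pi(s)\,g_w(s,a)\,\nabla_\theta\pi(a|s).
\]
\end{theorem}
\begin{proof}
Substitute \eqref{eq:compatible} into \eqref{eq:fit}, and subtract the result
from the formula in Theorem~\ref{thm:pg}.
\end{proof}

\section{Discussion}\label{sec:discussion}
Zhang et al.\ \cite{Zhang20} expressed the gradient of a concave utility through
a saddle-point problem. The chain-rule step, which treats the gradient of $f$ as
a reward, appears in \cite{Zhang21,Kumar,Barakat}, and we use it unchanged. What
remains is to differentiate $\langle\mu^\pi,R\rangle$ for a fixed $R$, and this
is where the proofs differ.

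Sutton et al.\ \cite{Sutton} differentiate the Bellman equation and unroll it.
Huang and Jiang \cite{HuangJiang} work from the flow equation of the occupancy
measure. Nachum and Dai \cite[Section~5.1]{NachumDai} use linear programming
duality and Danskin's theorem. Another route, presented in \cite{Siska}, first
derives the performance difference lemma \cite{KakadeLangford} from the Bellman
equation and then passes to a limit.

The shortest earlier proofs that we know differentiate a linear system, as ours
does. To compare them, let $B$ be the $\St\times(\St\times\Ac)$ block of $M$,
which holds the policy, and view $P$ as an $(\St\times\Ac)\times\St$ matrix.
With $q$ and $R$ not extended by zero, the two usual chains give
\[
\langle\mu^\pi,R\rangle
=q\,(I-\gamma BP)^{-1}B\,R
=q\,B\,(I-\gamma PB)^{-1}R.
\]
The chain on states is used, for example, by Todorov \cite[Section~3]{Todorov},
and the chain on pairs by M\"uller and Mont\'ufar
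\cite[Appendix~C.1.1]{MullerMontufar}. Each expression contains $B$ twice. Write
$\rho$ for the row vector $(\mu^\pi(s))_s$, $Q$ for $Q^\pi_R$, and $V=BQ$ for
the state-value function. The product rule and the derivative of the inverse
give, respectively,
\[
\rho\,(\dd B)\,R+\gamma\,\rho\,(\dd B)\,PV
\qquad\text{and}\qquad
q\,(\dd B)\,Q+\gamma\,\mu^\pi P\,(\dd B)\,Q.
\]
To finish, one must establish and apply the Bellman equation $Q=R+\gamma PV$ in
the first case, or the flow equation $\rho=q+\gamma\mu^\pi P$ in the second. A
proof of this kind thus has four steps: write the definitions in matrix form,
apply the product rule, differentiate an inverse, and merge two terms by a
recursion. Section~\ref{sec:pg} needs only the first and the third. The price is
the remark on parity after \eqref{eq:dictionary}.

The ingredients are not new. The graph on $\mathcal{X}$ is the one drawn in the
transition graphs and backup diagrams of \cite{SuttonBarto}. Read entry by
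entry, Lemma~\ref{lem:inverse} is the sensitivity rule for signal-flow networks
\cite{Fettweis}: the derivative with respect to an edge weight is the gain from
the input to the tail of the edge, times the gain from its head to the output.
In RL, the closest construction we know is due to Peng \cite[Section~7.3]{Peng},
whose occupancy constraint matrix is $(I-M)^\top$ with its block columns
exchanged. That paper studies the convergence of an ADMM method. It proves the
bound in \eqref{eq:G} and relates the KKT conditions of the constrained problem
to those of the policy objective. Our contribution is the proof obtained by
putting these ingredients together: by \eqref{eq:dictionary}, the two gains for
the edge $s\to(s,a)$ are $\mu^\pi(s)$ and $Q^\pi_{R_\pi}(s,a)$, so the
sensitivity rule is already the policy gradient theorem.

\begin{thebibliography}{99}

\bibitem{Barakat}
Anas Barakat, Ilyas Fatkhullin, and Niao He.
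\newblock Reinforcement learning with general utilities: Simpler variance
reduction and large state-action space.
\newblock In {\em International Conference on Machine Learning}, 2023.
arXiv:2306.01854.

\bibitem{Fettweis}
Alfred Fettweis.
\newblock A general theorem for signal-flow networks, with applications.
\newblock {\em Archiv f\"ur Elektronik und \"Ubertragungstechnik}, 25, 1971.

\bibitem{HuangJiang}
Audrey Huang and Nan Jiang.
\newblock Occupancy-based policy gradient: Estimation, convergence, and
optimality.
\newblock In {\em Advances in Neural Information Processing Systems}, 2024.

\bibitem{KakadeLangford}
Sham Kakade and John Langford.
\newblock Approximately optimal approximate reinforcement learning.
\newblock In {\em International Conference on Machine Learning}, 2002.

\bibitem{Kumar}
Navdeep Kumar, Kaixin Wang, Kfir Levy, and Shie Mannor.
\newblock Policy gradient for reinforcement learning with general utilities,
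2022. arXiv:2210.00991.

\bibitem{MullerMontufar}
Johannes M\"uller and Guido Mont\'ufar.
\newblock The geometry of memoryless stochastic policy optimization in
infinite-horizon POMDPs, 2021. arXiv:2110.07409.

\bibitem{NachumDai}
Ofir Nachum and Bo Dai.
\newblock Reinforcement learning via Fenchel-Rockafellar duality, 2020.
arXiv:2001.01866.

\bibitem{Peng}
Zhaojun Peng.
\newblock Markovian nonconvex ADMM for reinforcement learning:
Bellman-resolvent stability beyond smooth blocks, 2026. arXiv:2609.36859.

\bibitem{Siska}
David \v{S}i\v{s}ka.
\newblock Policy gradient methods for RL in general spaces.
\newblock Lecture notes, University of Edinburgh.

\bibitem{SuttonBarto}
Richard~S. Sutton and Andrew~G. Barto.
\newblock {\em Reinforcement Learning: An Introduction}.
\newblock MIT Press, second edition, 2018.

\bibitem{Sutton}
Richard~S. Sutton, David McAllester, Satinder Singh, and Yishay Mansour.
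\newblock Policy gradient methods for reinforcement learning with function
approximation.
\newblock In {\em Advances in Neural Information Processing Systems 12}, pages
1057--1063, 2000.

\bibitem{Todorov}
Emo Todorov.
\newblock Dynamical system optimization, 2025. arXiv:2506.08340.

\bibitem{Zhang20}
Junyu Zhang, Alec Koppel, Amrit~Singh Bedi, Csaba Szepesv\'ari, and Mengdi Wang.
\newblock Variational policy gradient method for reinforcement learning with
general utilities, 2020. arXiv:2007.02151.

\bibitem{Zhang21}
Junyu Zhang, Chengzhuo Ni, Zheng Yu, Csaba Szepesv\'ari, and Mengdi Wang.
\newblock On the convergence and sample efficiency of variance-reduced policy
gradient method.
\newblock In {\em Advances in Neural Information Processing Systems}, 2021.

\end{thebibliography}

\appendix
\section{Countable State and Action Spaces}
When $\St$ and $\Ac$ are countable, the meaning of differentiability depends on
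the norms. Give occupancy measures the $\ell^1$ norm, so that $R_\pi$ is a
bounded vector, and give policies the norm $\sup_s\sum_a|\pi(a|s)|$. With these
choices Theorem~\ref{thm:pg} holds, with the same proof.

Indeed, the matrices on $\mathcal{X}$ of finite norm form a Banach algebra,
which acts boundedly on $\ell^1$ row vectors and on bounded column vectors. The
series \eqref{eq:G} converges in this algebra. Every product in
Section~\ref{sec:pg} converges absolutely, so it may be regrouped. Finally,
$\pi\mapsto M$ is an affine isometry, so $M$ is differentiable whenever the
policy is.

\end{document}
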